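\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{assumption}{\normalfont\scshape Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\normalfont\scshape Remark}[section]

\begin{document}

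\begin{center}
{\LARGE\textsc{seasonal adjustment in autoregressive\\[3pt] duration models: the tail index threshold $4/3$}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textsc{Abstract}
\end{center}

{\small
Autoregressive conditional duration (ACD) models are usually fitted to durations from which an intraday pattern has been removed by least squares. We derive the limit theory of this two-step procedure in terms of the tail index $\kappa$ of the durations. Unless an explicit bias coefficient vanishes, conventional inference is first-order valid if and only if $\kappa>4/3$. For $1\leq\kappa<4/3$, the coverage of Gaussian and fixed-count bootstrap intervals tends to zero. In the integrated case, $\kappa=1$, the rate of convergence over a time span $T$ falls from $\sqrt{T/\log T}$ to $(\log T)^2$, and for $\kappa<1$ the estimator is inconsistent. This happens with a correctly specified pattern, and even when the data have no seasonality. We prove that the bias in persistence is positive in every stationary exponential ACD(1) model, and in ACD(1,1) models with general innovations and small $\alpha$. A true hypothesis $\alpha+\beta=1$ is then rejected in favor of $\alpha+\beta>1$ with probability tending to one. Finally, we show that joint estimation, or a first step in logarithms, restores Gaussian and bootstrap inference for every $\kappa>0$, with the same asymptotic variance as if the pattern were known.}

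\section{Introduction}

Trading is faster near the open and the close of a market than at midday. Empirical work with the autoregressive conditional duration (ACD) model of Engle and Russell (1998) therefore usually proceeds in two steps. The durations are regressed on a spline in the time of day and divided by the fitted values. An ACD model is then estimated from the ratios by quasi-maximum likelihood (QML), as if they were the data; see Hautsch (2012, Ch.~3).

The recent theory for heavy-tailed durations concerns the second step alone. Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025, 2026) show how the behavior of the QML estimator depends on the tail index $\kappa$ of the durations, through the random number $n$ of events in the window $[0,T]$. Cavaliere, Rahbek and Vilandt (2026), CRV hereafter, prove for the exponential ACD(1) model that the bootstrap which holds $n$ fixed gives valid intervals for every $\kappa>0$. They apply it to spline-adjusted durations of five cryptocurrency funds. The estimated persistence $\alpha+\beta$ exceeds one in all five cases, and the integrated model, $\alpha+\beta=1$, is rejected in four.

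We show that the first step cannot be ignored in the range of tail indices for which this theory was developed. To see why, let $1<\kappa<2$. The fitted spline is a weighted mean of durations, so its relative error is of order $n^{1/\kappa-1}$. Dividing by it produces an ACD process whose intercept drifts slowly. The average drift is absorbed by the estimated intercept, while its variance is mistaken for dynamics. The estimator $\hat\theta$ of $\theta=(\alpha,\beta)'$ then satisfies
\begin{equation}
\hat\theta-\theta_0\approx n^{-1/2}Z_T+bV_T, \label{eq:intro}
\end{equation}
where $Z_T$ is asymptotically Gaussian, $b$ is a constant vector, and $V_T$ is the sample variance of the logarithmic first-step error. Since $V_T$ is of order $n^{2/\kappa-2}$, the two terms balance at $\kappa=4/3$.

Our main result makes \eqref{eq:intro} precise. It gives the limiting distribution for every $\kappa\geq1$ and establishes inconsistency for $\kappa<1$. At $\kappa=1$ the error is of order $(\log T)^{-2}$. We also determine the sign of the bias in the model analyzed by CRV, and in ACD(1,1) models with small $\alpha$. In both cases persistence is overstated, and the test of the integrated model has asymptotic size one. Our second result is a remedy. If the pattern is estimated within the quasi-likelihood, or by least squares on log durations, subject only to a bound on its total variation, then Gaussian and fixed-count bootstrap inference are valid for all $\kappa>0$.

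Several strands of literature are related. Joint estimation of the pattern goes back to Engle and Russell (1998), and Veredas, Rodr\'{\i}guez-Poo and Espasa (2002) give a semiparametric version. For GARCH models with an unknown scale function, Hafner and Linton (2010) and Jiang, Li and Zhu (2021) prove asymptotic normality of two-step estimators under moment conditions which here would require $\kappa>2$. Vaynman and Beare (2014) obtain stable limits for variance targeting, where a sample mean enters at first order and the threshold is $\kappa=2$. That neglected parameter changes inflate persistence is known from Mikosch and St\u{a}ric\u{a} (2004) and Hillebrand (2005); in our setting the changes are created by the adjustment itself. The requirement that a first step be accurate to $o_p(n^{-1/4})$ is familiar as a sufficient condition (Newey, 1994).

Logarithmic first steps are used by Koo and Linton (2015) and by Striaukas and Roth (2026). The latter paper is closest to our second result. It allows infinite-mean durations with stationary covariates, and obtains normality at the random sample size for durations with regenerative cycles, from the independence of a Brownian motion and a stable subordinator. We use the same independence principle. An additional argument is needed because the time of day is not a stationary covariate: it is driven by the durations, and for $\kappa<1$ it moves by jumps of order $T$.

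Section~\ref{sec:model} presents the model and Section~\ref{sec:est} the estimators and the bootstrap. The results are in Section~\ref{sec:theory}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\medskip
\noindent\textsc{Notation}. Limits are taken as $T\to\infty$, and $\overset{d^*}{\rightarrow}_p$ denotes weak convergence of a bootstrap law in probability. Sums over $i$ without limits run from $1$ to $n$. For $f\in\R^n$ we write $\TV(f)=\sum_{i=2}^n|f_i-f_{i-1}|$ and $|f|_n=n^{-1}\sum_i|f_i|$, and $f+\eta$ is obtained by adding the scalar $\eta$ to each entry. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

\section{Model and preliminary results}\label{sec:model}

Let $t_0=0$ and $t_i=t_{i-1}+x_i$ be the event times, and let $n=n(T)=\max\{k:t_k\leq T\}$. With $u_i=t_{i-1}/T$, the observed durations are
\begin{equation}
x_i=\phi(u_i)y_i,\qquad y_i=\psi_i\varepsilon_i,\qquad \psi_i=1-\beta_0+\alpha_0y_{i-1}+\beta_0\psi_{i-1}. \label{eq:model}
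\end{equation}
The intercept $1-\beta_0$ is a normalization, since the scale is carried by the unknown function $\phi$. We treat two specifications together. In the ACD(1,1) model $\theta=(\alpha,\beta)'\in\Theta\subset(0,\infty)\times(0,1)$. In the ACD(1) model $\beta=0$ is imposed, $0^0=1$, and $\theta=\alpha\in\Theta\subset(0,\infty)$. Put $A_i=\alpha_0\varepsilon_i+\beta_0$, so that $\psi_{i+1}=1-\beta_0+A_i\psi_i$.

We call a function on $[0,1]$ piecewise Lipschitz if it is right-continuous, has finitely many jumps, all in $(0,1)$, and is Lipschitz between them. It is extended to $u>1$ by its value at $1$.

\begin{assumption}\label{ass:model}
(i) The $\varepsilon_i$ are i.i.d.\ and positive, with a continuous distribution function, $\E[\varepsilon_i]=1$, $\E|\log\varepsilon_i|<\infty$, and $\E[\varepsilon_i^r]<\infty$ for some $r>2$.
(ii) $\E[\log A_i]<0$, and $\{y_i\}_{i\in\mathbb Z}$ is the stationary solution.
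(iii) $\Theta$ is compact, with $\theta_0$ in its interior.
(iv) $\phi$ is piecewise Lipschitz and $\inf\phi>0$.
\end{assumption}

A pattern repeated over a fixed number of days, with overnight jumps, satisfies (iv). Letting $T\to\infty$ then represents a large number of trades per day. A constant $\phi$ gives the model without seasonality.

The tail index is $\kappa=\sup\{s>0:\E[A_i^s]<1\}\in(0,\infty]$. It is greater than, equal to, or less than one according as $\alpha_0+\beta_0$ is less than, equal to, or greater than one. We have $\E[\psi_i^s]<\infty$ for $0<s<\kappa$, and for $\kappa>1$ we write $\mu=\E[y_i]$. If $\kappa<2$, then $\E[A_i^\kappa]=1$, and the following known result applies. See Goldie (1991) for the tail, and Guivarc'h and Le Page (2008), Buraczewski, Damek and Guivarc'h (2010) or Mirek (2011, Theorem~1.15) for the sums.

\begin{theorem}[Known limit theory]\label{thm:known}
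Under Assumption~\ref{ass:model}(i)--(ii) with $\kappa<2$, $\PP(\psi_i>z)\sim c_\kappa z^{-\kappa}$ as $z\to\infty$, where $c_\kappa>0$ and $c_1=(1-\beta_0)/\E[A_i\log A_i]$. Let $\bar\psi_k$ equal $\mu$ for $\kappa>1$, $\E[\psi_i/(1+\psi_i^2/k^2)]$ for $\kappa=1$, and $0$ for $\kappa<1$. As $k\to\infty$, $k^{-1/\kappa}\sum_{i=1}^k(\psi_i-\bar\psi_k)$ converges in distribution to a nondegenerate $\kappa$-stable law, which is strictly stable if $\kappa\neq1$.
\end{theorem}

Since $\alpha_0y_i=(1-\beta_0)(\psi_i-1)+\psi_{i+1}-\psi_i$, it follows that
\begin{equation}
k^{-1/\kappa}\sum_{i=1}^k(y_i-\mu_k)\dto S(1) \label{eq:stable}
\end{equation}
for a $\kappa$-stable L\'evy process $S$. Here $\mu_k=\mu$ for $\kappa>1$, and $\mu_k=\bar\psi_k-1\sim c_1\log k$ for $\kappa=1$. For $\kappa<1$, $\mu_k=0$ and $S$ is a subordinator without drift.

To describe the likelihood, let $\vartheta=(\eta,\theta')'$, $\vartheta_0=(0,\theta_0')'$ and
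\begin{equation}
\psi_i(\vartheta)=e^\eta+\alpha\sum_{j\geq1}\beta^{j-1}y_{i-j},\qquad
v_i=\frac{\partial\log\psi_i(\vartheta_0)}{\partial\vartheta}=(p_i,g_i')'. \label{eq:psi}
\end{equation}
Thus $\psi_i(\vartheta_0)=\psi_i$ and $p_i=1/\psi_i\in(0,1)$. The matrix $\Omega=\E[v_iv_i']$ is finite and nonsingular (Lemma~\ref{lem:mom}). With $\sigma^2=\Var[\varepsilon_i]$, define
\begin{equation}
e_i=g_i-\frac{\E[p_ig_i]}{\E[p_i^2]}\,p_i,\qquad J=\E[e_ie_i'],\qquad \Sigma=\sigma^2J^{-1}, \label{eq:J}
\end{equation}
and
\begin{equation}
Z_T=n^{-1/2}\sum_iJ^{-1}e_i(\varepsilon_i-1),\qquad b=J^{-1}\left(2\E[e_ip_i^2]+\E[p_ig_i]\right). \label{eq:b}
\end{equation}
The bias coefficient $b$ depends only on $\theta_0$ and the law of $\varepsilon_i$.

\section{Estimators and bootstrap algorithm}\label{sec:est}

For a sequence $h\in\R^n$ of log seasonal factors, the exponential quasi-log-likelihood is
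\begin{equation}
\mathcal L(h,\theta)=-\sum_i\Big(\log\Psi_i(h,\theta)+\frac{x_i}{\Psi_i(h,\theta)}\Big),\qquad
\Psi_i(h,\theta)=e^{h_i}\Big(1+\alpha\sum_{j=1}^{i-1}\beta^{j-1}e^{-h_{i-j}}x_{i-j}\Big). \label{eq:lik}
\end{equation}
The estimators differ in the set over which $h$ varies. Optimizers are chosen measurably.

\subsection{Two-step and joint estimation}

The usual first step regresses $x_i$ on a vector $B(u_i)$ of basis functions, such as cubic splines in the time of day or half-hour indicators:
\begin{equation}
\hat\phi(u)=\hat\gamma'B(u),\qquad \hat\gamma=\Big(\sum_iB(u_i)B(u_i)'\Big)^{-1}\sum_iB(u_i)x_i. \label{eq:ols}
\end{equation}
We study it under correct specification.

\begin{assumption}\label{ass:basis}
The vector $B$ has fixed dimension at least two and piecewise Lipschitz entries, $\int_0^1BB'du$ is nonsingular, and $\phi=\gamma_0'B$ for some $\gamma_0$.
\end{assumption}

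The \emph{two-step estimator} $\hat\theta$ maximizes $\mathcal L$ over $\theta\in\Theta$ and $h_i=\eta+\log\hat\phi(u_i)$, $\eta\in\R$. This is the ordinary QML estimator computed from $x_i/\hat\phi(u_i)$, with free intercept $\omega=(1-\beta)e^\eta$ and initial value $\omega/(1-\beta)$. If $\hat\gamma$ is undefined or some fitted value is not positive, $\hat\theta$ may be defined arbitrarily. The first-step error is summarized by
\begin{equation}
d_i=\log\frac{\hat\phi(u_i)}{\phi(u_i)}-\frac1n\sum_{j=1}^n\log\frac{\hat\phi(u_j)}{\phi(u_j)},\qquad V_T=\frac1n\sum_id_i^2. \label{eq:VT}
\end{equation}

The \emph{joint estimator} $(\tilde h,\tilde\theta)$ maximizes $\mathcal L$ over $\mathcal H_T\times\Theta$, where $\mathcal H_T$ may depend on the data.

\begin{assumption}\label{ass:H}
The set $\mathcal H_T\subset\R^n$ is closed and invariant under $h\mapsto h+\eta$. For a fixed $L<\infty$, all its elements satisfy $\TV(h)\leq L$. It contains an $h^\dagger$ with $\sum_i(h_i^\dagger-\log\phi(u_i))^2=o_p(\sqrt n)$.
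\end{assumption}

Suppose that $L$ is at least the total variation of $\log\phi$. Since $u_i$ is increasing, the set of all $h$ with $\TV(h)\leq L$ then satisfies Assumption~\ref{ass:H}, and no basis is needed. Under Assumption~\ref{ass:basis}, so does its subset of sequences $h_i=\log\gamma'B(u_i)$.

\subsection{Confidence intervals and the fixed-count bootstrap}\label{sec:boot}

We describe the procedures for $\hat\theta$; those for $\tilde\theta$ are the same. At the estimates, let $\hat\varepsilon_i=x_i/\Psi_i$, and let $\hat v_i$ be the gradient of $\log\Psi_i(h+\eta,\theta)$ in $(\eta,\theta)$ at $\eta=0$. Let $\hat\Sigma$ be the sample variance of the $\hat\varepsilon_i$ times the $\theta$-block of $(n^{-1}\sum_i\hat v_i\hat v_i')^{-1}$. For a fixed vector $\iota\neq0$, the $t$-statistic for $\iota'\theta$ is
\[
\tau=\sqrt n\,\iota'(\hat\theta-\theta_0)/(\iota'\hat\Sigma\iota)^{1/2}.
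\]

Following CRV, the fixed-count bootstrap draws $\varepsilon_1^*,\ldots,\varepsilon_n^*$ from the residuals, rescaled to have mean one. It generates $y_1^*,\ldots,y_n^*$ from the recursion in \eqref{eq:model} with parameter $\hat\theta$ and $\psi_1^*=1$. The ordinary QML estimator $\theta^*$, for which $h$ is constant, and its $t$-statistic $\tau^*$, centered at $\hat\theta$, are computed from this sample. Both are scale invariant, so the normalization of the intercept is immaterial.

We consider three equal-tailed intervals for $\iota'\theta_0$: the Gaussian interval based on $\tau$, the bootstrap-$t$ interval based on $\tau^*$, and the reverse percentile interval based on $\iota'(\theta^*-\hat\theta)$.

\section{Asymptotic theory}\label{sec:theory}

\subsection{The two-step estimator}

Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $1/\phi$, and let $U$ be its quantile function. For $1\leq\kappa<2$, with $S$ as in \eqref{eq:stable}, define
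\begin{equation}
\Gamma=\Big(\int BB'd\nu\Big)^{-1}\int_0^1(\phi B)(U(s))\,dS(s),\qquad
V=\int\Big(\frac{\Gamma'B}{\phi}\Big)^2d\nu-\Big(\int\frac{\Gamma'B}{\phi}\,d\nu\Big)^2. \label{eq:V}
\end{equation}
Let $Z\sim\mathcal N(0,\Sigma)$ be independent of $V$.

\begin{theorem}[Two-step estimator]\label{thm:two}
Let Assumptions~\ref{ass:model} and~\ref{ass:basis} hold. For $\kappa\geq1$,
\begin{equation}
\hat\theta-\theta_0=n^{-1/2}Z_T+bV_T+o_p(n^{-1/2}+V_T). \label{eq:exp}
\end{equation}
Moreover, $V>0$ almost surely, and:
\begin{enumerate}
\item If $\kappa>4/3$, then $\sqrt n(\hat\theta-\theta_0)\dto Z$.
\item If $\kappa=4/3$, then $\sqrt n(\hat\theta-\theta_0)\dto Z+bV/\mu^2$.
\item If $1<\kappa<4/3$, then $n^{2-2/\kappa}(\hat\theta-\theta_0)\dto bV/\mu^2$.
\item If $\kappa=1$, then $(\log T)^2(\hat\theta-\theta_0)\dto bV/c_1^2$.
\item If $0<\kappa<1$ and $b\neq0$, then $\hat\theta$ is inconsistent. Specifically, whenever $\iota'b>0$ there is $\delta>0$ such that $\liminf_T\PP(\iota'(\hat\theta-\theta_0)>\delta)>0$.
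\end{enumerate}
\end{theorem}

In cases 3 and 4 the limit lies on the half-line generated by $b$, so the direction of the error is asymptotically deterministic. The next result gives its sign for the persistence parameter.

\begin{proposition}[Persistence is overstated]\label{prop:sign}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item In the ACD(1) model with exponential innovations, $b>0$ for every $\alpha_0$ in the stationarity region.
\item In the ACD(1,1) model, write $b=(b_\alpha,b_\beta)'$. For every innovation law and every $\kappa\in(0,2)$ there is $\bar\alpha>0$ such that $b_\alpha+b_\beta>0$ for all $\theta_0$ with tail index $\kappa$ and $\alpha_0\leq\bar\alpha$.
\end{enumerate}
\end{proposition}

In the exponential ACD(1) model, $\kappa=4/3$ corresponds to $\alpha_0\simeq0.88$. The failure therefore begins inside the finite-mean region.

\subsection{Failure of bootstrap confidence intervals and tests}

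\begin{corollary}\label{cor:fail}
Let Assumptions~\ref{ass:model} and~\ref{ass:basis} hold, with $\kappa\geq1$ and $\iota'b\neq0$. The coverage probability of each of the three intervals based on $\hat\theta$ converges to its nominal value if $\kappa>4/3$, to a strictly smaller value if $\kappa=4/3$, and to zero if $\kappa<4/3$.

If $\iota'\theta=\alpha+\beta$, $\alpha_0+\beta_0=1$ and $\iota'b>0$, then $\tau\pto+\infty$ at the rate $T^{1/2}(\log T)^{-5/2}$. The true hypothesis $\alpha+\beta=1$ is rejected in favor of $\alpha+\beta>1$ with probability tending to one. This holds for Gaussian critical values and for fixed-count bootstrap critical values, with or without the null imposed on the bootstrap.
\end{corollary}

\begin{remark}
In the cases of Proposition~\ref{prop:sign}, least-squares adjustment of integrated durations thus yields estimates of $\alpha+\beta$ which are close to one but significantly above it. Estimates of this kind, such as those in Section~6 of CRV, do not by themselves distinguish $\kappa<1$ from $\kappa=1$ if the adjustment is of the form \eqref{eq:ols}. We have not reanalyzed those data and make no claim about the size of the effect in them.
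\end{remark}

\subsection{Valid inference for all tail indices}

\begin{theorem}[Joint estimator]\label{thm:joint}
Under Assumptions~\ref{ass:model} and~\ref{ass:H}, for every $\kappa>0$,
\[
\sqrt n(\tilde\theta-\theta_0)=Z_T+o_p(1)\dto\mathcal N(0,\Sigma).
\]
For the procedures based on $\tilde\theta$, $\hat\Sigma\pto\Sigma$, $\sqrt n(\theta^*-\tilde\theta)\overset{d^*}{\rightarrow}_p\mathcal N(0,\Sigma)$ and $\tau^*\overset{d^*}{\rightarrow}_p\mathcal N(0,1)$. All three intervals have asymptotically correct coverage.
\end{theorem}

The infeasible QML estimator computed from $x_i/\phi(u_i)$ is the special case in which $\mathcal H_T$ consists of the shifts of $\{\log\phi(u_i)\}$. Hence nothing is lost to first order by not knowing $\phi$. This is so even for $\kappa<1$, when intervals of length comparable to $T$ contain no events. The convenience of two steps can also be retained.

\begin{corollary}[First step in logarithms]\label{cor:log}
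Suppose in addition that $\E|\log\varepsilon_i|^r<\infty$ and $\{\log\phi(u_i)\}\in\mathcal H_T$. Let $\check h$ minimize $\sum_i(\log x_i-h_i)^2$ over $\mathcal H_T$. Then the conclusions of Theorem~\ref{thm:joint} hold for the ordinary QML estimator computed from $x_ie^{-\check h_i}$.
\end{corollary}

\begin{remark}
With $\phi$ and $h$ constant, Theorem~\ref{thm:joint} gives the variance factor $\sigma^2$ for non-exponential innovations and $\kappa<1$. Under Assumption~\ref{ass:model}, this confirms for $\theta$ the scaling conjectured in Section~4.3 of CRV.
\end{remark}

\section{Conclusion}\label{sec:concl}

The QML estimator of an ACD model tolerates arbitrarily heavy tails of the durations, but the least-squares adjustment that usually precedes it does not. When $b\neq0$, the adjustment is asymptotically negligible exactly for $\kappa>4/3$, and a fixed-count bootstrap applied to the adjusted durations does not repair it. Estimating the pattern within the likelihood, or in logarithms, removes the problem for all $\kappa>0$.

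Our analysis keeps the number of days and the dimension of $B$ fixed. For ACD(1,1) models we have signed the bias only for small $\alpha$; at other parameter values, $b$ has to be evaluated from \eqref{eq:b}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Buraczewski, D., E. Damek and Y. Guivarc'h (2010). Convergence to stable laws for a class of multidimensional stochastic recursions. \emph{Probability Theory and Related Fields} 148, 333--402.
\item Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt (2024). Tail behavior of ACD models and consequences for likelihood-based estimation. \emph{Journal of Econometrics} 238, 105613.
\item Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt (2025). A comment on ``Autoregressive conditional duration: A new model for irregularly spaced transaction data''. \emph{Econometrica} 93, 719--729.
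\item Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt (2026). Beyond the mean: Limit theory and tests for infinite-mean autoregressive conditional durations. arXiv:2505.06190.
\item Cavaliere, G., A. Rahbek and F. Vilandt (2026). Bootstrapping autoregressive duration models. arXiv:2607.28294.
\item Engle, R.F. and J.R. Russell (1998). Autoregressive conditional duration: A new model for irregularly spaced transaction data. \emph{Econometrica} 66, 1127--1162.
\item Francq, C. and J.-M. Zako\"{\i}an (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.
\item Guivarc'h, Y. and \'E. Le Page (2008). On spectral properties of a family of transfer operators and convergence to stable laws for affine random walks. \emph{Ergodic Theory and Dynamical Systems} 28, 423--446.
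\item Hafner, C.M. and O. Linton (2010). Efficient estimation of a multivariate multiplicative volatility model. \emph{Journal of Econometrics} 159, 55--73.
\item Hautsch, N. (2012). \emph{Econometrics of Financial High-Frequency Data}. Springer.
\item Hillebrand, E. (2005). Neglecting parameter changes in GARCH models. \emph{Journal of Econometrics} 129, 121--138.
\item Jiang, F., D. Li and K. Zhu (2021). Adaptive inference for a semiparametric generalized autoregressive conditional heteroskedasticity model. \emph{Journal of Econometrics} 224, 306--329.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Koo, B. and O. Linton (2015). Let's get LADE: Robust estimation of semiparametric multiplicative volatility models. \emph{Econometric Theory} 31, 671--702.
\item Mikosch, T. and C. St\u{a}ric\u{a} (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \emph{Review of Economics and Statistics} 86, 378--390.
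\item Mirek, M. (2011). Heavy tail phenomenon and convergence to stable laws for iterated Lipschitz maps. \emph{Probability Theory and Related Fields} 151, 705--734.
\item Newey, W.K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\item Striaukas, J. and J.G. Roth (2026). Inference for sparse autoregressive conditional duration models with possibly infinite mean. arXiv:2612.44858.
\item Vaynman, I. and B.K. Beare (2014). Stable limit theory for the variance targeting estimator. \emph{Advances in Econometrics} 33, 639--672.
\item Veredas, D., J. Rodr\'{\i}guez-Poo and A. Espasa (2002). On the (intradaily) seasonality and dynamics of a financial point process: A semiparametric approach. CORE Discussion Paper 2002/23.
\item Wu, W.B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
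\end{list}}

\appendix
\section*{Appendix: Proofs and Auxiliary Results}

Throughout, $c$ and $C$ are positive constants whose values may vary, $M$ is an arbitrary fixed positive integer, and $\mathcal F_i=\sigma(\varepsilon_j:j\leq i)$. Put $\Lambda(u)=\int_0^udv/\phi(v)$. Let $m=K^2$ be the largest perfect square not exceeding
\[
T\Lambda(1)/\mu\quad(\kappa>1),\qquad T\Lambda(1)/(c_1\log T)\quad(\kappa=1),\qquad T^\kappa\quad(\kappa<1).
\]
For $\kappa\geq2$ we set $\mu_m=\mu$.

\section{Renewal results}

\subsection{The clock and the partial sums}

Let $Y_T(s)=T^{-1}\sum_{1\leq i\leq sm}y_i$. The clock satisfies $u_1=0$ and $u_{i+1}=u_i+\phi(u_i)y_i/T$.

\begin{lemma}\label{lem:clock}
Let $Y$ be continuous and strictly increasing, with $Y(s_1)=\Lambda(1)$. Along any sequence of realizations for which $Y_T\to Y$ uniformly on $[0,s_1+1]$, we have $n/m\to s_1$, and $u_{\lfloor sm\rfloor+1}\to\Lambda^{-1}(Y(s))$ uniformly on that interval.
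\end{lemma}

\noindent\textsc{Proof.} The difference $|\Lambda(u_{i+1})-\Lambda(u_i)-y_i/T|$ is at most $Cy_i/T$ times the oscillation of $1/\phi$ on $[u_i,u_{i+1})$. These oscillations sum to at most the total variation of $1/\phi$. Hence $|\Lambda(u_{k+1})-Y_T(k/m)|\leq C\max_{i\leq k}y_i/T$, which tends to zero since $Y$ is continuous. Both claims follow.\hfill$\square$

\medskip
For $\kappa\geq1$, $Y_T(s)\pto\Lambda(1)s$ by the ergodic theorem or by \eqref{eq:stable}, and the convergence is locally uniform by monotonicity. Therefore
\begin{equation}
n/m\pto1,\qquad \max_{i\leq n}|u_i-U(i/n)|\pto0\qquad(\kappa\geq1). \label{eq:lln}
\end{equation}
In particular, the empirical law of the $u_i$ converges weakly to $\nu$ in probability.

Now let $\kappa<2$. Split the positive integers into consecutive blocks of length $K$. Let $y_i^\circ$ be generated from the same innovations as $y_i$, with $\psi$ reset to $1$ at the first index $j$ of each block. Within that block,
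\begin{equation}
y_{j+k}-y_{j+k}^\circ=(\psi_j-1)A_j\cdots A_{j+k-1}\varepsilon_{j+k}\geq0. \label{eq:restart}
\end{equation}
For $\kappa/2<s<\min(\kappa,1)$, the sum of the right-hand side over $k\geq0$ has a finite $s$th moment. Thus
\begin{equation}
\sum_{i=1}^{Mm}(y_i-y_i^\circ)=O_p(K^{1/s})=o_p(m^{1/\kappa}). \label{eq:couple}
\end{equation}
The block sums $X_1,X_2,\ldots$ of the $y_i^\circ$ are i.i.d. For such arrays, convergence of the sum at time one implies convergence of the partial sum process to the corresponding L\'evy process (Kallenberg, 2002, Theorem~16.14). By \eqref{eq:stable} and \eqref{eq:couple},
\begin{equation}
S_T^\circ(s):=m^{-1/\kappa}\sum_{1\leq k\leq sK}(X_k-K\mu_m)\ \Rightarrow\ S(s)\quad\text{in the }J_1\text{ topology}. \label{eq:J1}
\end{equation}
Note that $K\mu_m=o(m^{1/\kappa})$, so $S$ has no negative jumps. Put $S_T(s)=m^{-1/\kappa}\sum_{1\leq i\leq sm}(y_i-\mu_m)$. Since $y_i>0$, uniformly over $k/K\leq s\leq(k+1)/K\leq M$,
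\begin{equation}
S_T^\circ(k/K)-o_p(1)\leq S_T(s)\leq S_T^\circ((k+1)/K)+o_p(1). \label{eq:sand}
\end{equation}

For $\kappa<1$, the finite-dimensional laws of $Y_T$ therefore converge to those of $S$. As $\phi$ is bounded above and away from zero, $n/m$ and $m/n$ are $O_p(1)$ also in this case. For every $\kappa$ we may thus argue on the event $\{m/M\leq n\leq Mm\}$ and let $M\to\infty$ afterwards.

\subsection{The least-squares step}

\begin{lemma}\label{lem:ols}
Let Assumptions~\ref{ass:model} and~\ref{ass:basis} hold.

(a) If $\kappa\geq2$, then $\TV(d)\pto0$ and $V_T=O_p(m^{-2/3})$.

(b) If $1\leq\kappa<2$, then $\TV(d)\pto0$ and $\mu_m^2m^{2-2/\kappa}V_T\dto V$, jointly with \eqref{eq:J1}. Moreover, $V>0$ almost surely.

(c) Let $\kappa<1$, let $\phi_1=\gamma_1'B$ satisfy $\inf\phi_1>0$, and let $\nu_1$ have density proportional to $1/\phi_1$. For every $\delta>0$, the event
\[
|(m/T)\hat\gamma-\gamma_1|+|V_T-\Var_{\nu_1}[\log(\phi_1/\phi)]|<\delta
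\]
has probability bounded away from zero for large $T$.
\end{lemma}

\noindent\textsc{Proof.} For $\kappa\geq1$,
\[
\hat\gamma/\mu_m-\gamma_0=\Big(\sum_iB(u_i)B(u_i)'\Big)^{-1}\mu_m^{-1}\sum_i(\phi B)(u_i)(y_i-\mu_m),
\]
and $m^{-1}\sum_iB(u_i)B(u_i)'\pto\int BB'd\nu$ by \eqref{eq:lln}. When the left-hand side is small, $\max_i|d_i|\leq\TV(d)\leq C|\hat\gamma/\mu_m-\gamma_0|$. For a piecewise Lipschitz function $w$, summation by parts gives
\begin{equation}
\sum_iw(u_i)(y_i-\mu_m)=w(u_n)\sum_i(y_i-\mu_m)-\sum_{k<n}\{w(u_{k+1})-w(u_k)\}\sum_{i=1}^k(y_i-\mu_m). \label{eq:abel}
\end{equation}

\emph{Establishing (a):} The recursion implies
\[
(1-\alpha_0-\beta_0)\sum_{i=1}^k(y_i-\mu)=(1-\beta_0)\sum_{i=1}^k(y_i-\psi_i)+\psi_1-\psi_{k+1}.
\]
The $y_i-\psi_i$ are stationary martingale differences in $L^{3/2}$. By Burkholder's inequality for the martingale and a union bound for $\psi_{k+1}$, the maximum modulus over $k\leq2m$ is $O_p(m^{2/3})$. Then \eqref{eq:abel} gives $\hat\gamma/\mu-\gamma_0=O_p(m^{-1/3})$.

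\emph{Establishing (b):} Pass to a Skorokhod representation on which the convergences in \eqref{eq:lln}, \eqref{eq:J1} and \eqref{eq:sand} are almost sure. Then $S_T$ is bounded on $[0,2]$, and $S_T(s_T)\to S(s)$ whenever $s_T\to s$ and $S$ is continuous at $s$.

By linearity we may take $w$ nondecreasing. The measure with mass $w(u_{k+1})-w(u_k)$ at $k/m$, $k<n$, converges weakly to $d(w\circ U)$. Almost surely, $S$ has countably many jumps, and none is at $1$ or at one of the finitely many atoms of this limit. Hence $m^{-1/\kappa}$ times \eqref{eq:abel} converges to
\[
w(1)S(1)-\int_0^1S\,d(w\circ U)=\int_0^1w(U(s))\,dS(s).
\]
It follows that $\mu_mm^{1-1/\kappa}(\hat\gamma/\mu_m-\gamma_0)\dto\Gamma$. The normalizing factor diverges, so linearizing the logarithm in \eqref{eq:VT} gives the limit of $V_T$.

Finally, $V=0$ only if $\Gamma$ is a multiple of $\gamma_0$. Take $\gamma_\perp\neq0$ orthogonal to $\gamma_0$. Then $\gamma_\perp'\Gamma$ is the integral against $S$ of a bounded function which is not almost everywhere zero. Its characteristic function has modulus $\exp(-c|t|^\kappa)$, so it has no atom at zero.

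\emph{Establishing (c):} Let $\Lambda_1(u)=\int_0^udv/\phi_1(v)$, $Y=\Lambda\circ\Lambda_1^{-1}$ and $s_1=\Lambda_1(1)$. If $Y_T\to Y$ uniformly on $[0,s_1+1]$, Lemma~\ref{lem:clock} shows that the empirical law of the $u_i$ tends to $\nu_1$, and that
\[
\frac1m\sum_iB(u_i)B(u_i)'\to\int_0^1\frac{BB'}{\phi_1}\,du,\qquad
\frac1T\sum_iB(u_i)x_i=\sum_iB(u_i)(u_{i+1}-u_i)\to\int_0^1B\,du.
\]
Since $B=BB'\gamma_1/\phi_1$, this gives $(m/T)\hat\gamma\to\gamma_1$ and the stated limit for $V_T$. Consequently there is $\zeta>0$ such that, for large $T$, the event in (c) contains $\{\sup_{s\leq s_1+1}|Y_T(s)-Y(s)|<\zeta\}$. By monotonicity, the latter occurs if the increments of $Y_T$ over a sufficiently fine fixed grid are close to those of $Y$. The limiting increments are independent positive stable variables with support $[0,\infty)$, so this has positive limiting probability.\hfill$\square$

\subsection{The score at the random count}

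\begin{lemma}\label{lem:clt}
Under Assumption~\ref{ass:model}, $Z_T\dto Z\sim\mathcal N(0,\Sigma)$ for every $\kappa>0$. For $1\leq\kappa<2$, the convergence is joint with \eqref{eq:J1}, with $Z$ independent of $S$.
\end{lemma}

\noindent\textsc{Proof.} The variables $\xi_i=J^{-1}e_i(\varepsilon_i-1)$ are stationary ergodic martingale differences with variance $\Sigma$. Hence $W_T(s)=m^{-1/2}\sum_{1\leq i\leq sm}\xi_i$ converges weakly to a Brownian motion. By \eqref{eq:lln}, this proves the first claim for $\kappa\geq1$. From now on let $\kappa<2$.

\emph{Step 1: Separating the score from the long durations.} Let $\xi_i^\circ$ be the conditional expectation of $\xi_i$ given the innovations in its own block. The $\xi_i-\xi_i^\circ$ are martingale differences. Their average variance tends to zero by martingale convergence, because $K\to\infty$. By Doob's inequality, replacing $\xi_i$ by $\xi_i^\circ$ changes $W_T$ by $o_p(1)$ uniformly on $[0,M]$.

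Call block $k\leq MK$ \emph{large} if $X_k>\delta m^{1/\kappa}$. Let $\mathcal G_T$ be generated by the positions and the innovations of the large blocks. Replace each large block by an independent draw from the law of a block conditioned not to be large. The resulting blocks are i.i.d.\ and independent of $\mathcal G_T$. The partial sum process $\bar W_T$ built from their $\xi_i^\circ$ is therefore independent of $\mathcal G_T$.

By \eqref{eq:J1}, only $O_p(1)$ blocks are replaced. The partial sums within each removed block are $o_p(\sqrt m)$, since $W_T$ has a continuous limit. Those within each inserted block are $O_p(\sqrt K)$, since the conditioning event has probability tending to one. Therefore
\begin{equation}
\sup_{s\leq M}|\bar W_T(s)-W_T(s)|\pto0. \label{eq:Wbar}
\end{equation}
This remains true if $\delta\to0$ sufficiently slowly with $T$, and we adopt this choice in the definition of a large block. The jumps of $S_T^\circ$ above any fixed positive level are then eventually $\mathcal G_T$-measurable. As $S$ is determined by its jumps, it is independent of the Brownian limit. This proves the second claim. It remains to treat $\kappa<1$.

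\emph{Step 2: Durations starting near a given time.} For $a\in(0,1)$ and $\delta>0$, let
\[
R_T(\delta)=T^{-1}\sum_{i=1}^{Mm}y_i\I(|u_i-a|\leq\delta).
\]
We claim that
\begin{equation}
\lim_{\delta\to0}\limsup_T\PP(R_T(\delta)>\zeta)=0\qquad\text{for all }\zeta>0. \label{eq:noatom}
\end{equation}
For $\delta<a$, let $j\geq2$ be the first index with $u_j\geq a-\delta$. Then $R_T(\delta)=0$ unless $j\leq Mm$ and $u_j\leq a+\delta$. Let $\chi(t)$ be the supremum of the probability that $\varepsilon_i$ lies in an interval of length $t$. For $\zeta_1,\zeta_2>0$,
\begin{align*}
&\PP(j\leq Mm,\ u_j\leq a+\delta,\ \psi_j>\zeta_1T)\\
&\qquad\leq Mm\left\{\PP(\psi_0\leq\zeta_2T,\ \psi_1>\zeta_1T)+\PP(\psi_0>\zeta_2T)\chi(C\delta/\zeta_2)\right\}.
\end{align*}
Indeed, if $\psi_i>\zeta_2T$, then $|u_{i+1}-a|\leq\delta$ confines $\varepsilon_i$ to an $\mathcal F_{i-1}$-measurable interval of length $C\delta/\zeta_2$. By Chebyshev's inequality and the tail in Theorem~\ref{thm:known}, the upper limit of the bound is at most
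\[
CM\{\zeta_2^{2-\kappa}\zeta_1^{-2}+\zeta_2^{-\kappa}\chi(C\delta/\zeta_2)\}.
\]
This vanishes as $\delta\to0$ and then $\zeta_2\to0$, since $\varepsilon_i$ has no atoms.

We may thus assume $\psi_j\leq\zeta_1T$. Because $j-1$ is a stopping time, the innovations from $j$ onwards are i.i.d. Restart the recursion at $j$, as in \eqref{eq:restart}. The sum of the next $\lfloor sm\rfloor$ values $y_i/T$ then lies between $Y^\circ$ and $Y^\circ+\zeta_1R^\circ$, where $Y^\circ\dto S(s)$ and $R^\circ$ is finite with a fixed law. If $Y^\circ>2\delta/\inf\phi$, the clock has passed $a+\delta$ after these steps, and $R_T(\delta)\leq Y^\circ+\zeta_1R^\circ$. Choosing $s$ and $\zeta_1$ small, and then $\delta$ small, proves \eqref{eq:noatom}. By monotonicity, $R_T(o_p(1))=o_p(1)$.

\emph{Step 3: The large blocks determine the count.} Let $y_i'=y_i^\circ$ in large blocks and $y_i'=0$ elsewhere. Let $u_i'$ be the clock driven by the $y_i'$, which is $\mathcal G_T$-measurable. By \eqref{eq:couple} and \eqref{eq:J1}, and since $S$ is the sum of its jumps,
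\[
\Delta:=T^{-1}\sum_{i=1}^{Mm}(y_i-y_i')\pto0.
\]
For each jump point $a$ of $\phi$, let $I_a=\{i\leq Mm:\min(u_i,u_i')<a\leq\max(u_i,u_i')\}$. For $i$ outside these sets, $|\phi(u_i)-\phi(u_i')|\leq C|u_i-u_i'|$. The discrete Gronwall inequality gives, for $k\leq Mm+1$,
\begin{equation}
|u_k-u_k'|\leq Ce^{CY_T(M)}\Big(\Delta+T^{-1}\sum_a\sum_{i\in I_a,\,i<k}y_i\Big). \label{eq:gron}
\end{equation}

We show that $T^{-1}\sum_{i\in I_a}y_i\pto0$ by induction over the jump points in increasing order. If $I_a$ is nonempty, let $k$ be its first element. Only earlier jump points contribute to \eqref{eq:gron} at this $k$, so $E:=|u_k-u_k'|=o_p(1)$. For $i\in I_a$, the clock that is still below $a$ has advanced by at most $E$ since index $k$. Hence $T^{-1}\sum_{k\leq l<i}y_l\leq CE+\Delta$, and so $|u_i-a|\leq C(E+\Delta)$. Step~2 completes the induction. By \eqref{eq:gron}, $\max_k|u_k-u_k'|\pto0$.

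Let $n'$ be the count of the clock $u'$, and cap both counts at $Mm$. At all indices for which the clocks are on opposite sides of $1$, we have $u_i=1+o_p(1)$ uniformly. The increments of $S$ over any fixed grid are strictly positive, so there are only $o_p(m)$ such indices. Thus $n-n'=o_p(m)$. By \eqref{eq:Wbar}, on $\{n<Mm\}$,
\[
Z_T=(n'/m)^{-1/2}\,\bar W_T(n'/m)+o_p(1).
\]
Here $n'$ is independent of $\bar W_T$ and $m/n'=O_p(1)$, so the right-hand side converges to $\mathcal N(0,\Sigma)$. Letting $M\to\infty$ completes the proof.\hfill$\square$

\section{Proofs of the results in Section~\ref{sec:theory}}

Write $f_i=h_i-\log\phi(u_i)$ and $\rho(z)=z-1-\log z\geq0$. Then $\Psi_i(h,\theta)=\phi(u_i)\tilde\psi_i(f,\theta)$, where
\begin{equation}
\tilde\psi_i(f,\theta)=e^{f_i}+\alpha\sum_{j=1}^{i-1}\beta^{j-1}e^{f_i-f_{i-j}}y_{i-j}. \label{eq:psitilde}
\end{equation}
Maximizing $\mathcal L$ is equivalent to minimizing
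\[
D(f,\theta)=\sum_i\{\rho(y_i/\tilde\psi_i(f,\theta))-\rho(\varepsilon_i)\}.
\]
Minimizers exist, since $\TV(f)$ is bounded over each feasible set and the first summand diverges as $|f_1|\to\infty$. Let $\nabla D$ be the gradient of $D(f+\eta,\theta)$ in $(\eta,\theta)$ at $\eta=0$. The stationary counterparts are
\[
\ell_i(\vartheta)=\rho(y_i/\psi_i(\vartheta))-\rho(\varepsilon_i),\qquad Q(\vartheta)=\E[\ell_i(\vartheta)]=\E[\rho(\psi_i/\psi_i(\vartheta))].
\]
We call a random pair $(f,\theta)$ \emph{consistent} if $|f|_n+|\theta-\theta_0|\pto0$ and $\PP(\TV(f)\leq C)\to1$ for some $C$. The likelihood lemmas used below are proved in Appendix~\ref{app:lik}.

\subsection{Proof of Theorem~\ref{thm:two}}

After a shift of $\eta$, the estimator $\hat\vartheta=(\hat\eta,\hat\theta')'$ minimizes $D(d+\eta,\theta)$. Put $\delta_T=\TV(d)\geq\max_i|d_i|$. On $\{\delta_T\leq1\}$, Lemmas~\ref{lem:mom} and~\ref{lem:exp} give
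\[
D(d+\hat\eta,\hat\theta)\leq D(d,\theta_0)\leq Cn\delta_T^2+O_p(\sqrt m).
\]
Since $|\hat\eta|\leq|d+\hat\eta|_n$, Lemma~\ref{lem:glob} shows that for every $\zeta>0$ there is $\delta>0$ with
\begin{equation}
\PP(\delta_T\leq\delta,\ |\hat\vartheta-\vartheta_0|>\zeta)\to0. \label{eq:near}
\end{equation}
When $\hat\vartheta$ is near $\vartheta_0$, it satisfies $\nabla D=0$. Apply Lemma~\ref{lem:exp}, expand $\nabla Q(\hat\eta+d_i,\hat\theta)$ to second order in $d_i$, and use $\sum_id_i=0$. This yields
\begin{equation}
\begin{split}
\frac1n\sum_iv_i(\varepsilon_i-1)={}&\{\Omega+O(|\hat\vartheta-\vartheta_0|)\}(\hat\vartheta-\vartheta_0)\\
&+\tfrac12V_T\{\nabla Q_{\eta\eta}(\vartheta_0)+O(\delta_T+|\hat\vartheta-\vartheta_0|)\}+r_T,
\end{split}\label{eq:foc}
\end{equation}
where $r_T=O_p(m^{-1/2})$, and $r_T=o_p(m^{-1/2})$ if $\delta_T\pto0$.

To compute the third derivative, put $z=\psi_i/\psi_i(\vartheta)$ and $p=e^\eta/\psi_i(\vartheta)$. Then $Q_\eta=\E[(1-z)p]$ and $Q_{\eta\eta}=\E[zp^2+(1-z)p(1-p)]$. Differentiating once more at $\vartheta_0$,
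\[
-Q_{\eta\eta\eta}=\E[4p_i^3-3p_i^2],\qquad -Q_{\eta\eta\theta}=\E[g_i(4p_i^2-p_i)].
\]
The $\theta$-component of $\Omega^{-1}(a_\eta,a_\theta')'$ is $J^{-1}(a_\theta-a_\eta\E[p_ig_i]/\E[p_i^2])$. Hence that of $\Omega^{-1}v_i$ is $J^{-1}e_i$, and that of $-\frac12\Omega^{-1}\nabla Q_{\eta\eta}(\vartheta_0)$ is
\[
\tfrac12J^{-1}\left(4\E[e_ip_i^2]-\E[p_ig_i]+3\E[p_ig_i]\right)=b.
\]
For $\kappa\geq1$, $\delta_T\pto0$ by Lemma~\ref{lem:ols}, so \eqref{eq:near} and \eqref{eq:foc} give \eqref{eq:exp}. Cases 1--4 follow from Lemmas~\ref{lem:ols} and~\ref{lem:clt}, using $n/m\pto1$ and, for $\kappa=1$, $\mu_m\sim c_1\log T$.

Let $\kappa<1$ and $\iota'b>0$. By \eqref{eq:near} and \eqref{eq:foc}, there is $\delta'>0$ such that, on $\{\delta_T\leq\delta'\}$,
\[
\iota'(\hat\theta-\theta_0)\geq\tfrac12\iota'b\,V_T-o_p(1).
\]
Since $d$ is unchanged when $\hat\gamma$ is rescaled, $\delta_T\leq\delta'$ whenever $(m/T)\hat\gamma$ lies in a small open ball around $\gamma_0$. Choose $\gamma_1$ in this ball and not proportional to $\gamma_0$. Then $V_1=\Var_{\nu_1}[\log(\phi_1/\phi)]>0$. By Lemma~\ref{lem:ols}(c), the event $\{\delta_T\leq\delta',\ V_T\geq V_1/2\}$ has probability bounded away from zero. This proves case 5.\hfill$\square$

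\subsection{Proof of Proposition~\ref{prop:sign}}

Omit the index $i$, let the subscript $+$ stand for $i+1$, and write $(\alpha,\beta)$ for $(\alpha_0,\beta_0)$. Put $m_j=\E[p^j]$. The first component of $g$ is $g_\alpha=(1-p)/\alpha$. The residual of $1-p$ after projection on $p$ is $\bar e_1=1-m_1p/m_2$, and
\begin{equation}
\lambda_1:=2\E[\bar e_1p^2]+\E[p(1-p)]=\{m_2^2-m_1(2m_3-m_2)\}/m_2. \label{eq:lam1}
\end{equation}

\emph{Establishing 1:} Here $b=\lambda_1/(\alpha J)$, and $p_+=t/(t+\varepsilon)$ with $t=p/\alpha$. Integration by parts against the exponential density, conditionally on $t$, gives $m_2=\E[t(1-p_+)]$ and $2m_3=\E[t(1-p_+^2)]$. Let $\tilde\E[\cdot]=\E[p\,\cdot]/m_1$ and $v=\tilde\E[1-p_+]$. By Jensen's inequality,
\[
m_2=\frac{m_1v}{\alpha},\qquad 2m_3-m_2=\frac{m_1}{\alpha}\tilde\E[p_+(1-p_+)]\leq\frac{m_1}{\alpha}v(1-v).
\]
By \eqref{eq:lam1}, it suffices to show that $v>\alpha/(1+\alpha)$.

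The function $G(t)=\int_0^\infty xe^{-x}(t+x)^{-1}dx$ is convex and decreasing. Since $v=\tilde\E[G(t)]$ and $\tilde\E[t]=v/\alpha^2$, we have $v\geq G(v/\alpha^2)$. If $v\leq\alpha/(1+\alpha)$, it follows that
\begin{equation}
G(1/s)\leq\alpha/(1+\alpha),\qquad s=\alpha+\alpha^2. \label{eq:contra}
\end{equation}
The Laguerre polynomial $P(x)=x^4-20x^3+120x^2-240x+120$ is orthogonal to all cubics under the weight $xe^{-x}$. Applying this to the cubic $\{P(-t)-P(x)\}/(t+x)$ gives
\[
G(t)=\frac{t^3+18t^2+86t+96}{P(-t)}+\int_0^\infty\frac{P(x)^2xe^{-x}}{P(-t)^2(t+x)}\,dx.
\]
The integral is positive, and
\begin{align*}
&(1+\alpha)^2(1+18s+86s^2+96s^3)-(1+20s+120s^2+240s^3+120s^4)\\
&\qquad=\alpha^2(1+14\alpha+54\alpha^2+104\alpha^3+86\alpha^4-24\alpha^6).
\end{align*}
Stationarity requires $\alpha<\exp(-\E[\log\varepsilon])<1.79$, so $24\alpha^2<86$ and the last expression is positive. Thus $G(1/s)>s/(1+\alpha)^2$, which contradicts \eqref{eq:contra}.

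\emph{Establishing 2:} Let $\alpha\to0$ with $\kappa$ and the innovation law fixed. The equation $\E[A^\kappa]=1$ forces $\beta\to1$, and then $\alpha+\beta=1+O(\alpha^2)$ by a second-order Taylor expansion. Put
\[
R=\psi_+/\psi=A+(1-\beta)p=1+\alpha(\varepsilon-1+p)+O(\alpha^2).
\]
Since $R\geq\beta$, for each fixed $j\geq1$ and uniformly in the past,
\begin{equation}
\E[R^{-j}|\mathcal F_{i-1}]=1-j\alpha p+O(\alpha^2),\qquad \Var[R^{-1}|\mathcal F_{i-1}]\geq c\alpha^2. \label{eq:R}
\end{equation}
From $p_+=p/R$ and stationarity we get $m_{j+1}\leq C\alpha m_j$ for $j\geq1$. As $m_1^2\leq m_2$, this gives $m_j=O(\alpha^j)$. Conversely, $0=\E[\log R]\leq\E[\log A]+(1-\beta)m_1/\beta$, while $-\kappa\E[\log A]=\E[\rho(A^\kappa)]\geq c\alpha^2$ by Fatou's lemma. Hence $m_1\geq c\alpha$, $m_2\geq c\alpha^2$, and
\begin{equation}
\lambda_1\geq m_1(1-2m_3/m_2)\geq c\alpha. \label{eq:lam1b}
\end{equation}

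Define $k$ by $1+k=(1-\beta)\sum_{j\geq1}\beta^{j-1}\psi_{i-j}/\psi_i$. Then $(1-\beta)g_\beta=1+k-p$ and $1+k_+=(1+\beta k)/R$. By \eqref{eq:R}, $\|\psi_{i-j}/\psi_i\|_4\leq(1+C\alpha^2)^j$, so $\|k\|_4=O(1)$. Stationarity and \eqref{eq:R} give
\[
\E[p(1+k)]=\E[p(1+\beta k)R^{-2}]=\E[p(1+\beta k)]+O(\alpha^3),
\]
whence $\E[pk]=O(\alpha^2)$. Also by \eqref{eq:R}, $\E[k_+|\mathcal F_{i-1}]-\beta k$ is $O(\alpha^2)$ in $L^2$, and $\Var[k_+|\mathcal F_{i-1}]\geq c\alpha^2(1+\beta k)^2$. If $\|k\|_2\leq1/2$, these facts imply
\[
(1-\beta^2)\|k\|_2^2+C\alpha^2\|k\|_2\geq c\alpha^2.
\]
In either case, $\|k\|_2^2\geq c\alpha$.

Let $w=(1-\beta)(g_\beta-g_\alpha)=k+O(\alpha)$, and let $\bar e_2$ be its residual after projection on $p$. Then $\E[pw]=O(\alpha^2)$ and $\|\bar e_2\|_2^2=\E[w^2]-\E[pw]^2/m_2\geq c\alpha$. With $\lambda_2=2\E[\bar e_2p^2]+\E[pw]$, we obtain
\begin{equation}
|\lambda_2|/\|\bar e_2\|_2\leq2\sqrt{m_4}+|\E[pw]|/\|\bar e_2\|_2=O(\alpha^{3/2}). \label{eq:lam2}
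\end{equation}
Finally, $b'g=a_1(1-p)+a_2w$ with $a_1=(b_\alpha+b_\beta)/\alpha$. In this basis \eqref{eq:b} reads $\sum_{l=1}^2\E[\bar e_j\bar e_l]a_l=\lambda_j$ for $j=1,2$. Thus $a_1$ has the sign of $\|\bar e_2\|_2^2\lambda_1-\E[\bar e_1\bar e_2]\lambda_2$. As $\|\bar e_1\|_2\leq1$, this is positive for small $\alpha$ by \eqref{eq:lam1b} and \eqref{eq:lam2}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:fail}}

For $\kappa\geq1$, the pair $(d+\hat\eta,\hat\theta)$ is consistent by \eqref{eq:near}. By Lemma~\ref{lem:boot}, each interval has endpoints $\iota'\hat\theta\pm(z+o_p(1))(\iota'\Sigma\iota/n)^{1/2}$, with $z$ the Gaussian critical value. The coverage statements follow from Theorem~\ref{thm:two}. At $\kappa=4/3$ we use that an independent nonzero shift strictly reduces the probability that a centered Gaussian variable lies in a symmetric interval.

The rate of $\tau$ follows from case 4 and $n/m\pto1$. The argument for \eqref{eq:near} also applies to the estimator restricted to $\alpha+\beta=1$, since $\theta_0$ is feasible. By Lemma~\ref{lem:boot}, the bootstrap critical values are therefore bounded in probability with or without the restriction.\hfill$\square$

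\subsection{Proofs of Theorem~\ref{thm:joint} and Corollary~\ref{cor:log}}

Let $\tilde f$ and $f^\dagger$ correspond to $\tilde h$ and $h^\dagger$. Their total variations are at most $L$ plus that of $\log\phi$. The pair $(f^\dagger,\theta_0)$ is consistent, so Lemmas~\ref{lem:mom} and~\ref{lem:exp} give
\[
D(\tilde f,\tilde\theta)\leq D(f^\dagger,\theta_0)\leq C\sum_i(f_i^\dagger)^2+o_p(\sqrt m)=o_p(\sqrt m).
\]
By Lemma~\ref{lem:glob}, $(\tilde f,\tilde\theta)$ is consistent. Lemma~\ref{lem:exp} and the lower bound on $Q$ in Lemma~\ref{lem:mom} now give
\[
\sum_i\tilde f_i^2+n|\tilde\theta-\theta_0|^2=o_p(\sqrt m).
\]
Since $\mathcal H_T$ is shift invariant and $\theta_0$ is interior, $\nabla D(\tilde f,\tilde\theta)=0$ with probability tending to one. Linearize $\nabla Q$ in Lemma~\ref{lem:exp}. The last display bounds the quadratic remainder, and so
\[
\sum_iv_i(\varepsilon_i-1)=n\Omega\begin{pmatrix}n^{-1}\sum_i\tilde f_i\\ \tilde\theta-\theta_0\end{pmatrix}+o_p(\sqrt m).
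\]
Hence $\sqrt n(\tilde\theta-\theta_0)=Z_T+o_p(1)$. The theorem follows from Lemmas~\ref{lem:clt} and~\ref{lem:boot}.

For the corollary, let $z_i=\log y_i-\E[\log y_i]$ and $f_i=\check h_i-\log\phi(u_i)-\E[\log y_i]$. Shift invariance gives $\sum_if_i=\sum_iz_i=o_p(n)$, so $\max_i|f_i|\leq C+o_p(1)$. Optimality gives $\sum_if_i^2\leq2\sum_if_iz_i$. By Lemma~\ref{lem:mom}(c), the bound \eqref{eq:level} applies to $F_i(\vartheta)=\eta z_i$. It shows first that $\sum_if_i^2=O_p(\sqrt m)$, so that $|f|_n\pto0$, and then that $\sum_if_i^2=o_p(\sqrt m)$. The set of shifts of $\check h$ thus satisfies Assumption~\ref{ass:H}.\hfill$\square$

\section{Likelihood and bootstrap lemmas}\label{app:lik}

Fix $q\in(2,r)$ and $s_0\in(0,1)$ with $\E[A_i^{s_0}]<1$. The first lemma combines the fractional moment bounds used by Francq and Zako\"{\i}an (2004) with the coupling method of Wu (2005).

\begin{lemma}\label{lem:mom}
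There is a compact box $N\subset\Theta$ with $\theta_0$ in its interior such that the following hold on $\mathcal K=[-C_0,C_0]\times N$, for every $C_0>0$.

(a) The suprema over $\mathcal K$ of $|\ell_i|$ and of the moduli of its derivatives up to order five are in $L^r$.

(b) $\nabla^2Q(\vartheta_0)=\Omega$ is nonsingular, and $c|\vartheta-\vartheta_0|^2\leq Q(\vartheta)\leq C|\vartheta-\vartheta_0|^2$ on $\mathcal K$. Moreover, $Q>0$ on $[-\infty,\infty]\times\Theta$ except at $\vartheta_0$.

(c) If $F_i$ is a derivative of $\ell_i$ of order at most two, then
\[
\Big\|\sup_{\vartheta\in\mathcal K}\max_{j\leq k}\Big|\sum_{i=1}^j\{F_i(\vartheta)-\E[F_i(\vartheta)]\}\Big|\Big\|_q\leq C\sqrt k.
\]
The same holds for $F_i=\log y_i$ if $\E|\log\varepsilon_i|^r<\infty$.
\end{lemma}

\noindent\textsc{Proof.} We treat the ACD(1,1) model. In the ACD(1) model the series have one term and the ratios below are bounded.

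\emph{Establishing (a):} Let $s=s_0/(6r)$. Choose the range $[\beta_-,\beta_+]$ of $\beta$ in $N$ so that $\varrho:=\beta_+\beta_-^{s-1}<1$. On $\mathcal K$ we have $\beta^jy_{i-j}/\psi_i(\vartheta)\leq C\min(1,\beta^jy_{i-j})\leq C(\beta^jy_{i-j})^s$. Hence
\begin{equation}
\beta_+^jy_{i-j}/\psi_i(\vartheta)\leq C\varrho^jy_{i-j}^s. \label{eq:frac}
\end{equation}
Put $H_i=1+\sum_{j\geq1}j^5\varrho^jy_{i-j}^s\in L^{6r}$. By \eqref{eq:frac}, the ratio $\psi_i/\psi_i(\vartheta)$, its inverse, and the derivatives of $\psi_i(\vartheta)$ up to order five divided by $\psi_i(\vartheta)$ are all at most $CH_i$. The suprema in (a) are thus at most $C(1+\varepsilon_i)H_i^6$, and $\varepsilon_i$ is independent of $H_i$.

\emph{Establishing (b):} An almost sure relation $a_0+\sum_{j\geq1}a_jy_{i-j}=0$ forces all $a_j$ to vanish, since otherwise some $y_{i-j}$ would be determined by its past. It follows that $\psi_i(\vartheta)=\psi_i$ almost surely only for $\vartheta=\vartheta_0$, and that the entries of $v_i$ are linearly independent. Differentiation under the expectation gives $\nabla Q(\vartheta_0)=0$ and $\nabla^2Q(\vartheta_0)=\Omega$. The quadratic bounds follow by compactness.

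\emph{Establishing (c):} Let $F_i$ be any derivative of order at most five. Let $F_i'$ be its value when the $\varepsilon_j$, $j\leq i-l$, are replaced by independent copies. By the recursion, the resulting changes in $\psi_i(\vartheta)$ and its derivatives have $s_0$th moments which decay geometrically in $l$, uniformly on $\mathcal K$. Since $\psi_i(\vartheta)\geq e^{-C_0}$, $|F_i-F_i'|$ is bounded by these changes times a polynomial in variables with finite $s_0$th moments. Hence some small positive moment of $|F_i-F_i'|$ decays geometrically. Interpolation with (a) shows that $\|F_i-F_i'\|_q$ does too.

Therefore $\|\E[F_i|\mathcal F_{i-l}]-\E[F_i|\mathcal F_{i-l-1}]\|_q$ is summable in $l$. For fixed $l$ these variables are martingale differences in $i$. Burkholder's inequality gives the maximal bound for each $\vartheta$, with a uniform constant. The supremum is handled by the elementary inequality $\sup_{\mathcal K}|G|\leq C\sum_a\int_{\mathcal K}|\partial^aG|$, where $\partial^a$ ranges over derivatives of order at most one in each of the at most three coordinates. The same coupling applies to $\log y_i=\log\psi_i+\log\varepsilon_i$.\hfill$\square$

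\medskip
The next lemma is uniform in $f$. It therefore applies however $f$ depends on the data.

\begin{lemma}\label{lem:exp}
Uniformly over $\theta\in N$ and $f$ with $\max_i|f_i|+\TV(f)\leq C_0$,
\begin{align*}
D(f,\theta)&=\sum_iQ(f_i,\theta)+O_p(\sqrt m),\\
\nabla D(f,\theta)&=-\sum_iv_i(\varepsilon_i-1)+\sum_i\nabla Q(f_i,\theta)+O_p(\sqrt m).
\end{align*}
Both remainders are $o_p(\sqrt m)$ along any consistent pair.
\end{lemma}

\noindent\textsc{Proof.} We first replace $\tilde\psi_i(f,\theta)$ by $\psi_i(f_i,\theta)$. Set $f_i=f_1$ for $i\leq0$ and extend the sum in \eqref{eq:psitilde} to all $j\geq1$. This changes $\tilde\psi_i$ and its gradient by at most $C\sum_{j\geq i}j\beta_+^jy_{i-j}$. As in the proof of Lemma~\ref{lem:mom}(c), the changes in the $i$th terms of $D$ and $\nabla D$ have a geometrically decaying fractional moment. Their sum is $O_p(1)$.

Next, the factors $e^{f_i-f_{i-j}}$ are bounded above and away from zero. By \eqref{eq:frac}, replacing them by one changes $\tilde\psi_i$ and its gradient by at most $C\psi_i(f_i,\theta)\Delta_i$, where
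\[
\Delta_i=\sum_{j\geq1}j\varrho^jy_{i-j}^s|f_i-f_{i-j}|.
\]
The $i$th terms of $D$ and $\nabla D$ change by at most $C(1+\varepsilon_i)H_i^2\Delta_i$. Since $\sum_i|f_i-f_{i-j}|\leq j\TV(f)$,
\begin{equation}
\sum_i(1+\varepsilon_i)H_i^2\Delta_i\leq C_0\sum_{j\geq1}j^2\varrho^j\max_{1\leq i\leq Mm}(1+\varepsilon_i)H_i^2y_{i-j}^s=O_p(m^{1/r})=o_p(\sqrt m). \label{eq:Delta}
\end{equation}

It remains to consider $\sum_i\ell_i(f_i,\theta)$ and $\sum_i\nabla\ell_i(f_i,\theta)$. Let $F_i$ be $\ell_i$ or an entry of $\nabla\ell_i$, centered at its mean. Let $w(\delta)$ be the supremum of $|\sum_{i\in I}\nabla F_i(\vartheta)|$ over $\vartheta\in\mathcal K$ and integer intervals $I\subset[1,Mm]$ with at most $\delta m$ elements. Cover $[1,Mm]$ by $O(1/\delta)$ overlapping windows of length $2\delta m$. Lemma~\ref{lem:mom}(c) then gives, for $\delta\leq M$,
\[
\|w(\delta)\|_q\leq C\delta^{1/2-1/q}\sqrt m.
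\]

Write $F_i(f_i,\theta)-F_i(0,\theta)=\int_0^{f_i}\partial_\eta F_i(a,\theta)\,da$ and sum over $i$. At level $a>0$ the sum runs over $\{i:f_i>a\}$, and at level $a<0$ over $\{i:f_i<a\}$. If such a set has $k_a$ elements and consists of $N_a$ intervals, it splits into at most $N_a+k_a/\lfloor\delta m\rfloor$ intervals with at most $\delta m$ elements. Moreover, $\int N_a\,da\leq|f_1|+\TV(f)\leq C_0$ and $\int k_a\,da=n|f|_n$. Consequently,
\begin{equation}
\Big|\sum_i\{F_i(f_i,\theta)-F_i(\vartheta_0)\}\Big|\leq w(\delta)\Big(C_0+\frac{n|f|_n}{\lfloor\delta m\rfloor}\Big)+w(M)|\theta-\theta_0|. \label{eq:level}
\end{equation}
This is $O_p(\sqrt m)$ uniformly. Along a consistent pair it is $o_p(\sqrt m)$, as is seen by letting $T\to\infty$ and then $\delta\to0$. Since $\ell_i(\vartheta_0)=0$ and $\nabla\ell_i(\vartheta_0)=-v_i(\varepsilon_i-1)$, the lemma follows.\hfill$\square$

\begin{lemma}\label{lem:glob}
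For all $L,\delta>0$ there is $c>0$ such that, with probability tending to one, $D(f,\theta)\geq cn$ for all $\theta\in\Theta$ and $f$ with $\TV(f)\leq L$ and $|f|_n+|\theta-\theta_0|>\delta$.
\end{lemma}

\noindent\textsc{Proof.} Give the compact set $[-\infty,\infty]\times\Theta$ the metric $|\arctan\eta_1-\arctan\eta_2|+|\theta_1-\theta_2|$. Take $\delta\leq1$, and choose $\delta'>0$ such that points within distance $2\delta'$ of $\vartheta_0$ satisfy $|\eta|+|\theta-\theta_0|<\delta/2$. For $(f,\theta)$ as in the lemma, a fraction of at least $\delta/(2L+2)$ of the points $(f_i,\theta)$ lie outside this ball. Indeed, if one of them lies inside, then $\max_i|f_i|\leq L+1$. By Fatou's lemma, $Q$ is lower semicontinuous. Hence $Q\geq Q_0$ at distances of at least $\delta'$ from $\vartheta_0$, for some $Q_0\in(0,1)$.

For a point $\vartheta$ and an integer $k$, let $\rho_i(\vartheta,k)$ be the infimum of
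\[
\min\Big\{k,\ \rho\Big(y_i\Big/\Big(e^{\eta_1}+\alpha_1\sum_{j\geq1}\beta_1^{j-1}a_jy_{i-j}\Big)\Big)\Big\}
\]
over $\vartheta_1$ within distance $1/k$ of $\vartheta$, $|\log a_j|\leq1/k$ for $j\leq k$, and $0\leq a_j\leq e^L$ for $j>k$. This sequence is bounded, stationary and ergodic. As $k\to\infty$, it converges almost surely to $\rho(y_i/\psi_i(\vartheta))$. Given $\zeta>0$, Fatou's lemma therefore provides $k(\vartheta)>1/\delta'$ with
\[
\E[\rho_i(\vartheta,k(\vartheta))]-\E[\rho(\varepsilon_i)]\geq\min\{Q(\vartheta),1\}-\zeta.
\]
Cover the compact set by finitely many balls with centers $\vartheta$ and radii $1/(2k(\vartheta))$. Let $\bar k$ be the largest $k(\vartheta)$ used.

Since $\TV(f)\leq L$, the indices split into at most $2\bar kL+1$ intervals on which $f$ oscillates by at most $1/(2\bar k)$. For each interval there is a center $\vartheta$ within distance $1/k(\vartheta)$ of all its points $(f_i,\theta)$. By \eqref{eq:psitilde}, $\rho(y_i/\tilde\psi_i)\geq\rho_i(\vartheta,k(\vartheta))$ at all but the first $\bar k$ indices of the interval. By the ergodic theorem, sums of these finitely many sequences and of $\rho(\varepsilon_i)$ over subintervals of $[1,Mm]$ differ from their means by $o_p(m)$, uniformly. Thus
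\[
D(f,\theta)\geq n\{Q_0\delta/(2L+2)-\zeta\}-o_p(m)
\]
uniformly, and it suffices to take $\zeta$ small.\hfill$\square$

\begin{lemma}\label{lem:boot}
Suppose that the quantities in Section~\ref{sec:boot} are computed at a consistent pair $(f,\bar\theta)$. Then $\hat\Sigma\pto\Sigma$, $\sqrt n(\theta^*-\bar\theta)\overset{d^*}{\rightarrow}_p\mathcal N(0,\Sigma)$ and $\tau^*\overset{d^*}{\rightarrow}_p\mathcal N(0,1)$.
\end{lemma}

\noindent\textsc{Proof.} By the proofs of Lemmas~\ref{lem:mom} and~\ref{lem:exp}, up to almost surely summable initial value errors, $\hat\varepsilon_i+|\hat v_i|\leq C(1+\varepsilon_i)H_i$ and
\[
|\log\hat\varepsilon_i-\log\varepsilon_i|+|\hat v_i-v_i|\leq CH_i^2(\Delta_i+|f_i|+|\bar\theta-\theta_0|).
\]
The average of the last bound is $o_p(1)$ by \eqref{eq:Delta} and the Cauchy--Schwarz inequality. The average of the $r$th power of the first bound is at most $C+o_p(1)$. The ergodic theorem now gives $\hat\Sigma\pto\Sigma$. It also shows that, in probability, the law of $\varepsilon_i^*$ converges weakly to that of $\varepsilon_i$, with bounded $r$th moment and with $\E^*[\log\varepsilon_i^*]\to\E[\log\varepsilon_i]$.

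The bootstrap law depends on the data only through $\bar\theta$, $n$ and the law of $\varepsilon_i^*$. By passing to almost surely convergent subsequences, we may treat these as deterministic sequences with the properties just listed, and with $n\to\infty$ in the role of $m$.

Construct two-sided sequences $\varepsilon_i^*$ and $\varepsilon_i$ as quantile transforms of common uniform variables. Then $\varepsilon_i^*\to\varepsilon_i$ in $L^q$, and $\rho(\varepsilon_i^*)\to\rho(\varepsilon_i)$ in $L^1$ by Scheff\'e's lemma. Also $\E[(\bar\alpha\varepsilon_i^*+\bar\beta)^{s_0}]\to\E[A_i^{s_0}]<1$. The stationary version of the bootstrap process therefore exists eventually, and its series representation gives $\E|y_i^*-y_i|^{s_0}\to0$. Starting instead from $\psi_1^*=1$ adds errors whose $s_0$th moments decay geometrically in $i$. These are absorbed as in the first paragraph of the proof of Lemma~\ref{lem:exp}.

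The bounds in Lemmas~\ref{lem:mom}(a),(c) and~\ref{lem:exp} use only this contraction and the $r$th moment bound. They thus hold uniformly along the sequence, with true value $(0,\bar\theta)$ and a mean criterion $Q^*$. By uniform integrability, $Q^*\to Q$ uniformly on $\mathcal K$ together with two derivatives, and $v_i^*\to v_i$ in $L^2$. The finitely many bounded variables $\rho_i(\vartheta,k)$ in the proof of Lemma~\ref{lem:glob} differ from their bootstrap versions by terms whose average absolute value tends to zero in probability. That lemma therefore applies to the bootstrap criterion, and the bootstrap estimator is consistent.

Its first-order condition gives
\[
\sqrt n\begin{pmatrix}\eta^*\\ \theta^*-\bar\theta\end{pmatrix}=\Omega^{-1}n^{-1/2}\sum_iv_i^*(\varepsilon_i^*-1)+o_p(1).
\]
The sum differs from $\sum_iv_i(\varepsilon_i-1)$ by a martingale with variance $o(n)$, so the martingale central limit theorem gives the second claim. The argument of the first paragraph shows that the bootstrap variance estimator converges to $\Sigma$, which gives the third.\hfill$\square$

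\end{document}
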